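\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[toc,page]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Kap}{\mathcal{K}}
\newcommand{\Aff}{\mathcal{A}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}

\title{Sharp limits on the mean choice signal of optimal readouts from random neural ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a percept formed by the optimal linear readout of $K$ neurons, drawn uniformly from a sensory population. Its mean choice signal $W$ is the covariance between neural activity and percept, weighted by tuning and averaged over the population. From an approximate analysis of activity modes, Wohrer and Machens predicted that, on average over ensembles, $W$ is positive and decreases with $K$. We show that both predictions can fail, and determine by how much. If every neuron has private noise amounting to a fraction $\delta$ of the largest variance (up to a finite-size factor), the mean slope of choice signals against the optimal-decoding prediction lies between $-\chi$ and $1+\chi$, where $\chi=(1-\sqrt\delta)^2/(4\sqrt\delta)$. Both ends are sharp. We also find the worst-case error of the diagonal approximation behind the predictions. For neurons of unit tuning and unit variance, with arbitrary correlations, all increases of the average of $W$ beyond size $K$ add up to at most $1/(4K)$, and the constant is optimal. For large ensembles with bounded single-neuron statistics, when percept variance and mean correlation are of order $1/K$, one explicit matrix inequality characterizes the variances and choice signals that can occur jointly at any finite list of sizes. Finally, for neurons drawn independently from a centred Gaussian law, the average of $W$ is nonnegative and nonincreasing for $K\ge2$.
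\end{abstract}

\section{Introduction}

The activity of a sensory neuron often predicts an animal's judgement, even across repetitions of a single stimulus. Such \emph{choice signals} tend to be largest in the neurons best tuned to the task \citep{Britten1996}. What does this relation reveal about the way the neurons are read out? There is an exact answer when the whole population is decoded optimally. Each neuron's covariance with the percept then equals its tuning divided by the animal's sensitivity \citep{Haefner2013}. The slope of measured choice signals against this prediction has become a test of decoding strategies \citep{Pitkow2015,Laksh2018}.

An animal may, however, use only some of its neurons. \citet{Wohrer2013} modelled the percept as the optimal readout of a random ensemble of $K$ neurons, integrated over a time window $w$ \citep[see also][]{Wohrer2015}. Sensitivity does not separate $K$ from $w$, so their method relies on a second statistic, the tuning-weighted mean choice signal $W$. To understand this statistic, they decomposed population activity into modes and assumed that a random ensemble does not, on average, mix different modes. With some further approximations, they concluded that $W$ is positive and falls with $K$ towards its full-population value. They expected the mixing of modes to be small in general, and suggested that a proof might be found for Gaussian populations.

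How much of this picture could become a theorem? The answer decides which observations contradict the model. A negative choice signal, or a slope above one, can count against it only if no admissible correlation structure produces them. Precise formulas for the mixing of modes are now available, but they assume Gaussian or concentrated features \citep{Derezinski2020,Simon2023}.

In this article, we find the limits that hold without such distributional assumptions. For populations with private noise, we obtain the sharp range of the mean slope and the sharp error of the diagonal approximation. We then remove the condition on private noise, and bound the total amount by which $W$ can rise with $K$. Next, in a regime of large ensembles and weak mean correlation, we show that a single matrix inequality is the only constraint linking mean percept variance and mean choice signal across sizes. We do so by constructing a population for each of its solutions. Last, we prove the predicted sign and monotonicity for centred Gaussian populations. The proofs are in the appendices.

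\section{Methods}

\subsection{Framework and notations}

We fix the integration window, so that each of $N\ge2$ neurons gives one number per trial. The population has a tuning vector $b\in\R^N$ and a noise covariance matrix $C$. We write $\E_i$ for the average over neurons, and choose the unit of activity so that $\E_i(b_i^2)=1$.

The percept is a weighted sum of the activities in an ensemble $\Kap$. Its weights $a$ minimize the variance $a^\top Ca$ under the constraint $b^\top a=1$. We call the minimal variance $V(\Kap)$, and $Z=1/V$ is the sensitivity. The choice signal of neuron $i$ is its covariance with the percept, $\pi_i=(Ca)_i$. The mean choice signal is
\begin{equation}
W(\Kap):=\E_i(b_i\pi_i).
\end{equation}
When $C$ is positive definite, Fisher's formula gives
\begin{equation}\label{eq:fisher}
Z=b_\Kap^\top C_\Kap^{-1}b_\Kap,\qquad Z\pi_i=C_{i\Kap}C_\Kap^{-1}b_\Kap .
\end{equation}
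If $b_\Kap=0$, we accordingly set $Z=0$ and $ZW=0$. The product $ZW$ is the least-squares slope, through the origin, of $\pi_i$ against the optimal-decoding prediction $b_i/Z$.

We write $\E_K$ for the average over all ensembles of size $K$, and put $V_K:=\E_KV$ and $W_K:=\E_KW$. A population is \emph{standardized} if $b_i=C_{ii}=1$ for all $i$. A positive definite matrix $C$ has \emph{private fraction} $\delta\in(0,1)$ if
\begin{equation}\label{eq:private}
C\succeq\delta\sigma^2 I,\qquad\text{where }\ \sigma^2:=\frac{N}{N-1}\max_iC_{ii}.
\end{equation}
This holds when each neuron has an independent noise source of variance at least $\delta\sigma^2$, whatever the rest of the noise.

\subsection{Geometry of the readout}

We represent the noise of neuron $i$ by a vector $x_i$ in a Euclidean space, with $x_i\cdot x_j=C_{ij}$. For $b_\Kap\neq0$, the unbiased readouts of $\Kap$ form the affine space
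\[
\Aff_\Kap:=\Big\{\sum_{i\in\Kap}a_ix_i\ :\ \sum_{i\in\Kap}a_ib_i=1\Big\}.
\]
The optimal readout is the point $v_\Kap$ of $\Aff_\Kap$ closest to the origin. It is unique even if $C$ is singular. With $\mu:=\E_i(b_ix_i)$, we have
\[
V=|v_\Kap|^2,\qquad \pi_i=x_i\cdot v_\Kap,\qquad W=\mu\cdot v_\Kap .
\]
Since $v_\Kap$ is orthogonal to the directions of $\Aff_\Kap$,
\begin{equation}\label{eq:normal}
y\cdot v_\Kap=V\quad(y\in\Aff_\Kap),\qquad x_j\cdot v_\Kap=b_jV\quad(j\in\Kap).
\end{equation}
In particular $W_N=V_N\ge0$. Two further statistics will appear:
\[
\rho:=|\mu|^2,\qquad S:=\E_i\big(b_i^2\,|x_i-b_i\mu|^2\big).
\]
In a standardized population, $\rho$ is the mean entry of the noise correlation matrix and $S=1-\rho$.

\subsection{The predictions under study}

Let $A=C+\sigma_f^2bb^\top$ be the total covariance, where $\sigma_f^2$ is the variance of the stimulus. Its eigenvectors $u^m$, with eigenvalues $\lambda_m^2$, are the modes. Let $\Delta_\Kap$ be the orthogonal projector on the span of the vectors $(\lambda_mu_i^m)_m$, $i\in\Kap$. \citet[appendix B and supplement S2]{Wohrer2013} argue heuristically that
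\begin{enumerate}
\item[(P1)] $\E_K\Delta$ is nearly diagonal;
\item[(P2)] $W_K$ is positive;
\item[(P3)] $W_K$ decreases with $K$, towards $V_N$.
\end{enumerate}

\section{Results}

\subsection{Choice signals under private noise}

Our first result gives the range of the mean slope, and the lowest value of $W$ when ensembles are weighted by their sensitivity.

\begin{theorem}\label{th:slope}
Suppose that $C$ has private fraction $\delta$. For every tuning vector and every $1\le K\le N$,
\begin{gather}
-\chi\ \le\ \E_K(ZW)\ \le\ 1+\chi,\qquad \chi:=\frac{(1-\sqrt\delta)^2}{4\sqrt\delta},\label{eq:slope}\\
\frac{\E_K(ZW)}{\E_K(Z)}\ \ge\ -\frac{(1-\sqrt\delta)^2}{4K}\,\max_iC_{ii}.\label{eq:weighted}
\end{gather}
For each $\delta$, all three constants are the best that hold for all $K$ and $N$. They are approached by standardized populations with only two shared noise sources. For each $\delta$, some of these populations have $W_K<0$.
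\end{theorem}

Thus (P2) can fail even if the neurons have identical tuning, identical variance and almost entirely private noise. The examples contain two classes of neurons, coupled with opposite signs to a weak common input. One class has less private noise, because part of its variability is shared and can be cancelled. The readout favours that class, and the percept becomes anticorrelated with the other.

\subsection{The diagonal approximation}

Private noise also controls the error in (P1).

\begin{theorem}\label{th:modes}
Suppose that $A$ has private fraction $\delta$. For every $K$, the distance in operator norm from $\E_K\Delta$ to the diagonal matrices is at most
\[
\frac12\,\frac{1-\sqrt\delta}{1+\sqrt\delta}.
\]
For each $\delta$, there are examples in which a single off-diagonal entry, between two modes with simple eigenvalues, comes arbitrarily close to this bound in absolute value.
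\end{theorem}

As $\delta\to0$ the bound tends to $1/2$, the largest off-diagonal entry of any matrix between $0$ and $I$. Over unrestricted populations, the trivial bound on these entries is therefore the best one.

\subsection{Dependence on ensemble size}

An approximate form of (P2) and (P3) nevertheless holds without private noise. We write $[t]_+=\max(t,0)$.

\begin{theorem}\label{th:quarter}
In any population, let $\Kap=\Kap_0\subset\dots\subset\Kap_L$ be nested ensembles with $b_\Kap\ne0$. Put $\widehat\mu=\sum_{j\in\Kap}b_jx_j/\sum_{j\in\Kap}b_j^2$. Then
\begin{equation}\label{eq:path}
\sum_{l=1}^L\big[W(\Kap_l)-W(\Kap_{l-1})\big]_+\ \le\ \tfrac14\,|\widehat\mu-\mu|^2 .
\end{equation}
In a standardized population, for every $K$,
\begin{equation}\label{eq:quarter}
\sum_{k=K}^{N-1}[W_{k+1}-W_k]_+\le\frac1{4K},\qquad W_K\ge V_N-\frac1{4K}.
\end{equation}
The constant $1/4$ is optimal in both parts of eq.~\ref{eq:quarter}.
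\end{theorem}

\subsection{The attainable curves}\label{sec:curves}

Which pairs of curves $(V_K,W_K)$ can actually occur? We answer this for large ensembles, in the regime where percept variance and $\rho$ are both of order $1/K$.

Fix $r>0$ and $0<\kappa_1<\dots<\kappa_J$, and let $K_j=\lfloor\kappa_jn\rfloor$ with $n\to\infty$. We call real numbers $(\nu_j,\omega_j)_{j\le J}$ \emph{attainable} if some sequence of populations satisfies
\[
N/n\to\infty,\qquad S\to1,\qquad n\rho\to r,\qquad nV_{K_j}\to\nu_j,\qquad nW_{K_j}\to\omega_j,
\]
with $n^{-c}\le|b_i|\le c$ and $C_{ii}\le c$ for some constant $c$. The condition on $S$ sets the scale of the noise.

\begin{theorem}\label{th:curves}
The numbers $(\nu_j,\omega_j)_{j\le J}$ are attainable if and only if the matrix
\begin{equation}\label{eq:G}
G_{jl}:=\nu_{\max(j,l)}-\frac{\omega_j\omega_l}{r}-\kappa_{\min(j,l)}\,(\nu_j-\omega_j)(\nu_l-\omega_l)
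\end{equation}
is positive semidefinite. They are then attained by standardized populations with positive definite $C$, in which $nV(\Kap)$ and $nW(\Kap)$ also converge in probability at each size $K_j$.
\end{theorem}

Necessity comes from an exact inequality for finite populations (Lemma~\ref{lem:gram}). For sufficiency, we add $J$ rare classes of neurons to a homogeneous population. Each class has a negligible effect until the ensemble contains enough of its members, and then it moves the readout to a prescribed point.

The condition restricts the amplitude of choice signals, but leaves their shape free. Take any $\nu_1>\dots>\nu_J>0$ and any real $\omega_j$. The matrix $(\nu_{\max(j,l)})$ is positive definite, and the other terms of $G$ are quadratic. Hence $(t\nu_j,t\omega_j)$ is attainable for all small $t>0$. The limiting slopes $\omega_j/\nu_j$ can thus be any real numbers, with any pattern of signs, rises and falls.

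\subsection{Gaussian populations}

We finally consider the Gaussian case raised by \citet{Wohrer2013}. Here the pairs $(b_j,x_j)\in\R\times\R^M$ in the ensemble are drawn independently from a law, and $\E_i$ is the expectation under that law.

\begin{theorem}\label{th:gauss}
Let the law be a centred Gaussian, possibly degenerate. Let $\Sigma$ be the covariance of $x_j-b_j\mu$, and $R$ its rank. For $K\ge2$,
\[
W_K=\E\,\mathrm{dist}^2\big(\mu,\ \mathrm{span}(y_1,\dots,y_{K-1})\big),
\]
where the $y_j$ are independent with law $\mathcal N(0,\Sigma)$. Thus $W_K$ is nonnegative and nonincreasing. If $\Sigma\mu\ne0$, then $W_K>W_{K+1}$ for $2\le K\le R$.
\end{theorem}

\section{Discussion}

\subsection{Link with previous literature}

By eq.~\ref{eq:fisher}, $Z\pi$ is the interpolant of $b$ from the sample $\Kap$, with kernel $C$. The slope $ZW$ is then what \citet{Simon2023} call the learnability of $b$. They prove that it lies in $[0,1]$ when the target is an eigenfunction of the kernel. Their formula for other targets, which also stays in $[0,1]$, assumes Gaussian universality. Theorem~\ref{th:slope} gives the sharp range for arbitrary targets under eq.~\ref{eq:private} alone.

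\citet{Derezinski2020} prove a precise version of (P1) for samples that satisfy a Hanson--Wright inequality and are fewer than the stable rank. Theorem~\ref{th:modes} gives the worst case without these conditions. That random sampling biases inverses and projections is known in numerical linear algebra \citep[see][and references therein]{Niu2026}. \citet{Chen2021} showed that the risk of linear regression can rise and fall in any prescribed order as features are added. Theorem~\ref{th:curves} is in that spirit, but concerns different quantities and determines their attainable values. We know of no earlier version of the sharp constants or of this characterization.

Several of our tools are borrowed. The lower bound in Lemma~\ref{lem:sandwich} follows the argument of \citet[Lemma 2]{Qu2016}. The upper bound is a Jensen argument, of the kind used for learning curves by \citet{Opper1999}. We combine them with the inequalities of Kantorovich and of \citet{Shisha1967}. Lemma~\ref{lem:gram} uses the projection method of \citet{Hajek1968}, and the rare classes are a Euclidean version of threshold secret sharing \citep{Blakley1979,Shamir1979}.

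\subsection{Consequences for experiments}

Rescaling individual neurons does not change the percept, so Theorem~\ref{th:slope} can be applied after equalizing their variances. Then $\delta$ is essentially the smallest eigenvalue of the noise correlation matrix, and $ZW$ is the slope of choice correlations against their optimal prediction. For $\delta=1/4$, the mean slope lies in $[-1/8,9/8]$. Slopes near $2$ have been reported in area VIP \citep{Pitkow2015,Laksh2018}. Optimal readouts of random ensembles from the recorded area can have mean slope $2$ only if $\delta\le(3-2\sqrt2)^2<0.03$.

For a standardized population with $0<\rho<1$ and $K<N$, the diagonal of Lemma~\ref{lem:gram} gives
\[
K\,(V_K-W_K)^2\le(1-\rho)\big(V_K-W_K^2/\rho\big).
\]
This bounds $K$ from above whenever $V_K\ne W_K$. In the regime of Theorem~\ref{th:curves}, these summary statistics give no lower bound: a pair $(\nu,\omega)$ attainable at one value of $\kappa$ is attainable at every smaller one.

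\subsection{Non-deterministic extraction time}

\citet[appendix A]{Wohrer2013} asked whether the window $w$ can be recovered when the readout time has an unknown distribution $g$. Assume stationary rates, temporally white noise and a square window $h_w$. Their equations then give a percept variance $V/w$ and a mean choice curve $W\,(g\star h_w)(t)$.

Consider a known Gaussian population as in Theorem~\ref{th:gauss}, with $\Sigma\mu\ne0$ and $3\le K\le R$. The ensemble averages of these two quantities determine $(K,w,g)$. Indeed, the area under the curve is $W_K>0$, which gives $K$. The variance gives $w$, since $0<V_K<\infty$ (appendix~\ref{app:gauss}). Finally $g$ follows, because the Fourier transform of $h_w$ has only isolated zeros.

In contrast, Theorem~\ref{th:curves} provides populations with $\omega_1=\omega_2\neq0$ and $\nu_1=2\nu_2$, for any ratio $\kappa_2/\kappa_1>1$. To leading order, $K_1$ neurons read over the whole window then give the same two quantities as $K_2$ neurons read over a randomly chosen half.

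\subsection{Model hypotheses}

All results assume optimal weights within the ensemble, and no noise added after the readout. The bounds of Theorem~\ref{th:slope} concern averages over uniform ensembles, and we make no such claim for a particular ensemble. The rare classes used for Theorem~\ref{th:curves} have almost no private noise. We have not characterized the attainable curves under a fixed private fraction.

\section{Conclusion}

The predicted sign and monotonicity of the mean choice signal hold for centred Gaussian populations, but do not follow from optimal readout alone. Under private noise, the mean slope can leave $[0,1]$ by $\chi$ and no more. In standardized populations, the total rise of the mean signal is bounded by $1/(4K)$, with an optimal constant. In the regime of section~\ref{sec:curves}, any law stronger than the positivity of $G$ requires further assumptions on the population.

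\begin{appendices}
\numberwithin{equation}{section}

We use throughout that the Hoeffding and Chernoff tail bounds for independent sampling also hold for sampling without replacement \citep[section 6]{Hoeffding1963}.

\section{Populations with private noise}

\subsection{The mean inverse covariance}

Let $Q$ be the average of $C_\Kap^{-1}$ over ensembles of size $K$, each matrix being padded with zeros to size $N\times N$. Put $\tau=(N-K)/K$.

\begin{lemma}\label{lem:sandwich}
If $C$ has private fraction $\delta$, then
$(C+\tau\sigma^2I)^{-1}\preceq Q\preceq(C+\tau\delta\sigma^2I)^{-1}$.
\end{lemma}

\begin{proof}
Let $p=K/N$ and $\phi\in\R^N$. For every $a\in\R^N$,
\[
\phi_\Kap^\top C_\Kap^{-1}\phi_\Kap\ge2p^{-1}a_\Kap^\top\phi_\Kap-p^{-2}a_\Kap^\top C_\Kap a_\Kap .
\]
Two distinct neurons both belong to $\Kap$ with probability $p^2(1-\tau/(N-1))$. Averaging therefore gives
\[
\phi^\top Q\phi\ge2a^\top\phi-a^\top\Big[\Big(1-\frac{\tau}{N-1}\Big)C+\frac{\tau N}{N-1}\,\mathrm{diag}(C)\Big]a .
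\]
The bracket is at most $C+\tau\sigma^2I$. Maximizing over $a$ proves the lower bound.

Next, write $C=FF^\top+\delta\sigma^2I$. We use the identity
\[
\phi^\top(FF^\top+\lambda I)^{-1}\phi=\min_z\big(|z|^2+\lambda^{-1}|\phi-Fz|^2\big)\qquad(\lambda>0),
\]
first on $\Kap$ and then on the population. An average of minima is at most the minimum of the average, so
\[
\phi^\top Q\phi\le\min_z\Big(|z|^2+\frac{p}{\delta\sigma^2}|\phi-Fz|^2\Big)
=\phi^\top\big(FF^\top+p^{-1}\delta\sigma^2I\big)^{-1}\phi .
\]
Since $p^{-1}=1+\tau$, this is the upper bound.
\end{proof}

\subsection{The bounds of Theorem~\ref{th:slope}}

If $K=N$ then $ZW=1$, so assume $K<N$. By Lemma~\ref{lem:sandwich}, the matrix $\Gamma:=Q^{-1}-C$ has its spectrum in $[\delta L,L]$, with $L=\tau\sigma^2$. For the unit vector $e=b/\sqrt N$, put $\alpha=e^\top\Gamma e$ and $h=1/(e^\top\Gamma^{-1}e)$.

Every $\gamma\in[\delta L,L]$ satisfies $\gamma+\delta L^2/\gamma\le(1+\delta)L$. Hence $\alpha+\delta L^2/h\le(1+\delta)L$. The inequality of arithmetic and geometric means gives the Kantorovich and Shisha--Mond bounds
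\begin{equation}\label{eq:kanto}
\sqrt{\alpha/h}\le\frac{1+\delta}{2\sqrt\delta},\qquad \alpha-h\le(1-\sqrt\delta)^2L .
\end{equation}
Let $a=Qe$, so that $e=Ca+\Gamma a$, and let $z=e^\top a>0$. Eq.~\ref{eq:fisher} and $a^\top Ca\ge0$ give
\begin{equation}\label{eq:three}
\E_K(Z)=Nz,\qquad \E_K(ZW)=e^\top Ca=1-e^\top\Gamma a,\qquad a^\top\Gamma a\le z .
\end{equation}
The last relation reads $|\Gamma^{1/2}a-\frac12\Gamma^{-1/2}e|^2\le1/(4h)$. Taking the scalar product with $\Gamma^{1/2}e$, we find
\[
\Big|\E_K(ZW)-\frac12\Big|\le\frac12\sqrt{\alpha/h}\le\frac{1+\delta}{4\sqrt\delta}=\frac12+\chi ,
\]
which is eq.~\ref{eq:slope}.

Now put $y=a/z-e/2$. Since $e^\top y=1/2$, the Cauchy--Schwarz inequality gives $y^\top\Gamma y\ge h/4$. By eq.~\ref{eq:three},
\[
\frac{\E_K(ZW)}{z}\ge\frac{a^\top\Gamma a}{z^2}-\frac{e^\top\Gamma a}{z}=y^\top\Gamma y-\frac\alpha4\ge-\frac{\alpha-h}{4}.
\]
Eq.~\ref{eq:weighted} follows from eq.~\ref{eq:kanto} and $L/N\le\max_iC_{ii}/K$.

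\subsection{Sharpness in Theorem~\ref{th:slope}}

Fix $\delta'\in(\delta,1)$, $f\in(0,1)$ and a real $t\ne1$. Take $\epsilon>0$ so small that $1-\epsilon^2\ge\delta'$ and $\gamma^2:=1-\delta'-\epsilon^2t^2>0$. Let $N=4K^2$, $b_i=1$ and $C_{ij}=d_i\mathbf 1_{i=j}+F_i\cdot F_j$, where
\[
(d_i,F_i)=\begin{cases}\big(1-\epsilon^2,\ (\epsilon,0)\big)&\text{for }fN+O(1)\text{ neurons},\\
\big(\delta',\ (\epsilon t,\pm\gamma)\big)&\text{for the others, half with each sign.}\end{cases}
\]
The population is standardized, and has private fraction $\delta$ for large $K$. Put
\[
y=\sum_{j\in\Kap}\frac{F_j}{d_j},\qquad z=\Big(I+\sum_{j\in\Kap}\frac{F_jF_j^\top}{d_j}\Big)^{-1}y .
\]
Woodbury's formula gives $Z=\sum_{j\in\Kap}d_j^{-1}-y\cdot z$, and $Z\pi_i=F_i\cdot z$ for $i\notin\Kap$. For $i\in\Kap$ we have $Z\pi_i=1$. Moreover $|z|^2\le Z\le K/\delta'$ and $|W|\le1$ for every ensemble.

Let $m_k=f/(1-\epsilon^2)+(1-f)t^k/\delta'$. As $K\to\infty$, the law of large numbers gives $z\to(m_1/(\epsilon m_2),0)$, and so
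\[
ZW\to\big(f+(1-f)t\big)\frac{m_1}{m_2},\qquad \frac ZK\to m_0-\frac{m_1^2}{m_2}>0 .
\]
Any fixed deviation from these limits has exponentially small probability. Given the bounds above, the means of $ZW$, $Z/K$ and $KW$ converge as well.

Finally let $\epsilon\to0$ and $\delta'\to\delta$, and write $s=\sqrt\delta$. For $(f,t)=(1/2,\pm s)$, the limit of $\E_K(ZW)$ tends to
\[
\tfrac14(1\pm s)(1\pm s^{-1})=\tfrac12\pm\big(\tfrac12+\chi\big).
\]
For $(f,t)=(1/(1+s),-1)$, the limits of $ZW$ and $Z/K$ tend to $-(1-s)^2/(1+s)^2$ and $4/(1+s)^2$. Their ratio is $-(1-s)^2/4$. This shows that eq.~\ref{eq:weighted} is sharp, and that $W_K$ can be negative.

\subsection{Proof of Theorem~\ref{th:modes}}

Write $A=U\Lambda^2U^\top$, and define $Q$ and $\sigma^2$ from $A$. Then $\E_K\Delta=\Lambda U^\top QU\Lambda$, and Lemma~\ref{lem:sandwich} gives
\[
\mathrm{diag}\Big(\frac{\lambda_m^2}{\lambda_m^2+\tau\sigma^2}\Big)\preceq\E_K\Delta\preceq\mathrm{diag}\Big(\frac{\lambda_m^2}{\lambda_m^2+\tau\delta\sigma^2}\Big).
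\]
The maximum of $x/(x+\delta)-x/(x+1)$ over $x>0$ is $(1-\sqrt\delta)/(1+\sqrt\delta)$, reached at $x=\sqrt\delta$. The midpoint of the two diagonal matrices is therefore within the stated distance of $\E_K\Delta$.

For sharpness, fix $\delta<d_2<d_1<1$ and let $s=\sqrt\delta$. Take $N=4K^2$ and $b_i=1$, and split the population into two uncorrelated halves $k=1,2$, with covariances
\[
d_kI+\beta_k\mathbf 1\mathbf 1^\top+(1-d_k-\beta_k)\,\varepsilon\varepsilon^\top,\qquad \beta_k=\frac{2(\tau s-d_k)}{N}\sim\frac{2s}{K}.
\]
Here $\varepsilon$ is a vector of signs with zero sum, and $K$ is large. The indicators $\mathbf 1_1$ and $\mathbf 1_2$ of the halves span the eigenspace of $C$ for the eigenvalue $\tau s$. For small $\sigma_f>0$, the matrix $A$ has private fraction $\delta$, and $(\mathbf 1_1\pm\mathbf 1_2)/\sqrt N$ are modes with simple eigenvalues.

As $\sigma_f\to0$, the entry of $\E_K\Delta$ between these modes tends to $(\tau s/N)\,\E_K(Z_1-Z_2)$. Here $Z_k$ is the sensitivity of the part of $\Kap$ in half $k$. In probability, this part has $K/2+o(K)$ neurons, whose signs sum to $o(K)$. Two applications of the Sherman--Morrison formula give $1/Z_k=\beta_k+(2d_k+o(1))/K$. Since $Z_k/K\le1/d_k$, the entry converges as $K\to\infty$ to
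\[
\frac12\Big(\frac{s}{s+d_1}-\frac{s}{s+d_2}\Big).
\]
Letting $d_1\to1$ and $d_2\to\delta$ gives $-\frac12(1-s)/(1+s)$.

\section{Nested ensembles}

\subsection{Proof of Theorem~\ref{th:quarter}}

Write $v_l=v_{\Kap_l}$. The affine spaces $\Aff_{\Kap_l}$ are nested and all contain $\widehat\mu$. By eq.~\ref{eq:normal}, $v_k\cdot v_l=\widehat\mu\cdot v_l=|v_l|^2$ for $k\le l$. The steps $e_l=v_{l-1}-v_l$ are therefore mutually orthogonal, and $\widehat\mu\cdot e_l=|e_l|^2$.

Let $e$ be the sum of the steps with $\mu\cdot e_l<0$. Then $\widehat\mu\cdot e=|e|^2$, and the left side of eq.~\ref{eq:path} equals
\[
-\mu\cdot e=(\widehat\mu-\mu)\cdot e-|e|^2\le\tfrac14|\widehat\mu-\mu|^2 .
\]
In a standardized population, $\widehat\mu$ is a sample mean and $\E_K|\widehat\mu-\mu|^2\le1/K$. Add the neurons in uniformly random order, average eq.~\ref{eq:path}, and use the convexity of $[\cdot]_+$. This gives the first part of eq.~\ref{eq:quarter}. The second follows from $W_N=V_N$.

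For optimality we apply Theorem~\ref{th:curves}, whose proof does not use the present one. Take $J=2$, $\kappa_1=1$, any $\kappa_2>1$, and
\[
\nu_1=-\omega_1=\frac1{4+1/r},\qquad\nu_2=\omega_2=0 .
\]
Then $G=0$, so there are standardized populations with $nW_n\to-1/(4+1/r)$ and $nW_{K_2}\to0$. Since $r$ is arbitrary and $V_N\ge0$, neither constant can be lowered.

\subsection{The matrix inequality}

Put
\[
B(\Kap)=\frac1K\sum_{j\in\Kap}b_j^2,\qquad U_K=\E_K\big(B\,(V-W)\big),\qquad s_K=\frac{S\,(N-K)}{K(N-1)} .
\]
In a standardized population, $U_K=V_K-W_K$.

\begin{lemma}\label{lem:gram}
Suppose that $\rho>0$, $S>0$ and all $b_i\ne0$. Then the matrix
\[
V_{\max(K,L)}-\frac{W_KW_L}{\rho}-\frac{U_KU_L}{s_{\min(K,L)}}\qquad(1\le K,L<N)
\]
is positive semidefinite.
\end{lemma}

\begin{proof}
Order the neurons uniformly at random. Let $\Kap_K$ be the set of the first $K$, and $v_K$ its readout. The vectors $b_i(x_i-b_i\mu)$ sum to zero over the population. Let $\xi_K$ be their mean over $\Kap_K$. Then $\E\xi_K=0$ and $\E|\xi_K|^2=s_K$. For $K\le L$,
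\[
\E(\xi_K\mid\Kap_L)=\xi_L,\qquad \E(\xi_L\mid\Kap_K)=\frac{K(N-L)}{L(N-K)}\,\xi_K=\frac{s_L}{s_K}\,\xi_K .
\]
By eq.~\ref{eq:normal}, $v_K\cdot\xi_K$ is the value of $B\,(V-W)$ on $\Kap_K$, and $v_K\cdot v_L=|v_L|^2$. For the scalar product $\langle X,Y\rangle=\E(X\cdot Y)$ and $K\le L$, we obtain
\[
\langle v_K,v_L\rangle=V_L,\quad\langle\xi_K,\xi_L\rangle=s_L,\quad\langle\xi_K,v_L\rangle=U_L,\quad\langle v_K,\xi_L\rangle=\frac{s_L}{s_K}U_K .
\]
Also $\langle\mu,v_K\rangle=W_K$ and $\langle\mu,\xi_K\rangle=0$. Expanding the products shows that the stated matrix is the Gram matrix of the random vectors
\[
v_K-\frac{W_K}{\rho}\,\mu-\frac{U_K}{s_K}\,\xi_K. \qedhere
\]
\end{proof}

\paragraph{Necessity in Theorem~\ref{th:curves}.}
Multiply the matrix of Lemma~\ref{lem:gram} by $n$, and restrict it to the sizes $K_j$. Since $ns_{K_j}\to1/\kappa_j$, it converges to $G$ provided that $\E_K|(B-1)(V-W)|=o(1/n)$ for $K=K_j$.

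Fix $0<\eta<1/2$. Where $|B-1|\le\eta$, we have $|(B-1)(V-W)|\le2\eta|v_K||\xi_K|$. The mean of this bound is at most $2\eta\sqrt{V_Ks_K}=O(\eta/n)$. The remaining event has probability at most $2\exp(-2\eta^2K/c^4)$. Its contribution is $o(1/n)$, because $B\le c^2$, $V\le c\,n^{2c}$ and $|W|\le\sqrt{\rho V}$. Letting $\eta\to0$ concludes the argument.

\section{Populations with prescribed curves}

We prove sufficiency in Theorem~\ref{th:curves}.

\subsection{Noise that cancels above a threshold}

\begin{lemma}\label{lem:threshold}
For integers $M>D\ge2$, there are unit vectors $\zeta_1,\dots,\zeta_M\in\R^D$ such that
\begin{enumerate}
\item[(i)] the affine hull of any $D+1$ of them contains $0$;
\item[(ii)] $|\sum a_i\zeta_i|\ge\frac12|\sum a_i|$ whenever at most $D$ of the $a_i$ are nonzero.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $c_1,\dots,c_M$ in the unit ball of $\R^{D-1}$, any $D$ of them affinely independent. There is then a constant $H$ such that
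\[
\sum|a_i|\le H\Big(\big|\sum a_i\big|+\big|\sum a_ic_i\big|\Big)
\]
for all $a$ with at most $D$ nonzero entries. Put $\zeta_i=(\sqrt{1-\eta^2|c_i|^2},\,\eta c_i)$ and $y=\sum a_i\zeta_i$. Then $|\sum a_ic_i|\le|y|/\eta$, and the first coordinate of $y$ differs from $\sum a_i$ by at most $\eta^2\sum|a_i|$. Hence
\[
(1-\eta^2H)\,\big|\sum a_i\big|\le(1+\eta H)\,|y| .
\]
Fix $\eta>0$ so small that $|y|\ge\frac34|\sum a_i|$. Then $\sum|a_i|\le H(4/3+1/\eta)|y|$. Any sufficiently small perturbation of the $\zeta_i$ thus changes $y$ by at most $|y|/3$, and satisfies (ii).

Perturb the points one at a time on the sphere, so that each avoids the affine hulls of all sets of at most $D$ predecessors. This is possible because a hyperplane meets the sphere in a nowhere dense set. Any $D+1$ points are then affinely independent, which gives (i).
\end{proof}

\subsection{Construction}

Assume $G\succeq0$. Put $u_j=\nu_j-\omega_j$ and $\theta_j=\kappa_ju_j$, and suppose for now that no $\theta_j$ equals $1$. In a Euclidean space $E_0$, choose a vector $m$ with $|m|^2=r$, and vectors $g_j\perp m$ with Gram matrix $G$. Define
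\[
z_j=\frac{\omega_j}{r}\,m+g_j,\qquad q_j=\frac{z_j-\theta_jm}{1-\theta_j}.
\]
For $j\le l$ we have $z_j\cdot z_l=\nu_l-\theta_ju_l$. It follows that
\begin{equation}\label{eq:targets}
m\cdot z_l=\omega_l,\qquad q_j\cdot z_l=\nu_l\quad(j\le l),\qquad |z_l|^2+\theta_l^2/\kappa_l=\nu_l .
\end{equation}

For large $n$, take $N=n^2$ neurons with $b_i=1$. They form $J$ rare classes of $\lceil n^{4/3}\rceil$ neurons each, and a bulk made of all the others. With $\kappa_0=0$, let
\[
D_j=\big\lfloor\tfrac12(\kappa_{j-1}+\kappa_j)\,n^{1/3}\big\rfloor .
\]
Give class $j$ the vectors $\zeta_i$ of Lemma~\ref{lem:threshold}, in a space $E_j$ of dimension $D_j$. Give each bulk neuron a unit vector $e_i$. All the spaces $E_0,\dots,E_J$ and vectors $e_i$ are mutually orthogonal. Set
\[
\sqrt n\,x_i=\begin{cases}m+\sqrt{n-r}\;e_i&\text{in the bulk},\\ q_j+\sqrt{n-|q_j|^2}\;\zeta_i&\text{in class }j.\end{cases}
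\]
The population is standardized. Each rare class is a fraction $O(n^{-2/3})$ of it, so $|\sqrt n\,\mu-m|=O(n^{-1/6})$. In particular $n\rho\to r$ and $S\to1$.

\subsection{The readout at size $K_l$}

An ensemble of size $K_l$ contains on average $(\kappa_l+o(1))\,n^{1/3}$ neurons of each rare class. By the Chernoff bound, the following holds with probability $1-\exp(-\Omega(n^{1/3}))$:
\begin{itemize}
\item each class $j\le l$ has more than $D_j$ members in the ensemble;
\item each class $j>l$ has at most $D_j$ members;
\item the bulk has $k_0=K_l-O(n^{1/3})$ members.
\end{itemize}
Since $V\le1$ and $|W|\le1$ always, the other ensembles contribute $o(1/n)$ to the means. We work on the event above, where all error terms are uniform.

Spread a total weight $\theta_l$ evenly over the bulk neurons of the ensemble. By (i), a total weight $1-\theta_l$ can be placed on class $l$ so that its vectors $\zeta_i$ cancel. This readout shows that
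\begin{equation}\label{eq:upper}
nV\le|z_l|^2+\theta_l^2\,(n-r)/k_0=\nu_l+o(1).
\end{equation}

Now let $\alpha_0,\alpha_1,\dots,\alpha_J$ be the total weights that the optimal readout gives to the bulk and to the rare classes. They sum to $1$. The component of $\sqrt n\,v_\Kap$ in $E_0$ is $y=\alpha_0m+\sum_{j\ge1}\alpha_jq_j$. By the Cauchy--Schwarz inequality and (ii),
\[
nV\ge|y|^2+\alpha_0^2\,\frac{n-r}{k_0}+\frac14\sum_{j>l}\big(n-|q_j|^2\big)\alpha_j^2 .
\]
Together with eq.~\ref{eq:upper}, this gives $\alpha_j=o(1)$ for $j>l$, and $|y|^2+\alpha_0^2/\kappa_l\le nV+o(1)$. By eq.~\ref{eq:targets},
\[
y\cdot z_l+\frac{\alpha_0\theta_l}{\kappa_l}=\alpha_0(\omega_l+u_l)+\nu_l\sum_{j=1}^l\alpha_j+o(1)=\nu_l+o(1).
\]
Expanding the squares, we obtain
\[
0\le|y-z_l|^2+\frac{(\alpha_0-\theta_l)^2}{\kappa_l}\le nV-\nu_l+o(1)\le o(1).
\]
Hence $nV\to\nu_l$ and $y\to z_l$. Finally $nW=\sqrt n\,\mu\cdot\sqrt n\,v_\Kap=m\cdot y+o(1)\to\omega_l$.

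\subsection{Degenerate cases}

To make $C$ positive definite, replace it by $(1-t)C+tI$, which is still standardized. Fix an ensemble, and let $a^t$ be optimal weights for $0\le t<1$. Eq.~\ref{eq:normal} gives $|\sum a_i^tx_i|^2=V+|\sum a^t_ix_i-v_\Kap|^2$. Comparing $a^t$ with $a^0$ yields
\[
(1-t)\,\big|\sum a^t_ix_i-v_\Kap\big|^2+t|a^t|^2\le t|a^0|^2 .
\]
As $t\to0$, the new variance tends to $V$. The new choice signal, $(1-t)\,\mu\cdot\sum a_i^tx_i+t/N$, tends to $W$. There are finitely many ensembles, so a small enough $t=t_n>0$ preserves all the limits.

If some $\theta_j$ equals $1$, replace $(\nu,\omega)$ by $(t\nu,t\omega)$ with $t<1$ close to $1$. Then no $t\theta_j$ equals $1$. The matrix in eq.~\ref{eq:G} becomes
\[
tG_{jl}+(t-t^2)\big(\omega_j\omega_l/r+\kappa_{\min(j,l)}u_ju_l\big),
\]
which is positive semidefinite because $(\kappa_{\min(j,l)})$ is. The construction applies for each such $t$. Letting $t\to1$ slowly enough with $n$ completes the proof.

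\section{Gaussian populations}\label{app:gauss}

We prove Theorem~\ref{th:gauss}. The vector $x_j-b_j\mu$ is uncorrelated with $b_j$, hence independent of it. Given $b_\Kap$, choose an orthonormal basis of $\R^K$ whose first element is $b_\Kap/|b_\Kap|$. The corresponding combinations $y_0,\dots,y_{K-1}$ of the vectors $x_j-b_j\mu$ are independent, have law $\mathcal N(0,\Sigma)$, and are independent of $b_\Kap$. Moreover
\[
\Aff_\Kap=\mu+y_0/|b_\Kap|+\mathrm{span}(y_1,\dots,y_{K-1}).
\]
Let $P$ be the projector on the orthogonal complement of this span. Then $v_\Kap=P(\mu+y_0/|b_\Kap|)$. For $K\ge2$, $|b_\Kap|^{-1}$ is integrable, so the term in $y_0$ has mean zero. Thus $W_K=\E|P\mu|^2$, which is the stated formula.

Suppose that $\Sigma\mu\ne0$ and $K\le R$. The component of $\mu$ in the range of $\Sigma$ is nonzero. Since $K-1<R$, it almost surely lies outside the span. Hence $\Sigma P\mu\ne0$, and a further vector $y_K$ is almost surely not orthogonal to $P\mu$. Adding it strictly reduces the distance, so $W_K>W_{K+1}$.

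For $K\ge3$ we have $\E|b_\Kap|^{-2}=1/(K-2)$, and the same representation gives
\[
V_K=W_K+\frac{\E\,\mathrm{tr}(P\Sigma)}{K-2}.
\]
This is finite, and it is positive when $K\le R$.

\end{appendices}

\end{document}
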